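# NOT EVERY INSPECTION IS MANIPULABLE BY A STATIONARY FORECAST

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster is examined by calibration tests whose checks depend only on past states. Lehrer (2001) showed that for any mixed test of this kind, one forecast passes at every sequence of states. This paper asks whether that forecast can be a stationary process of full support. In general it cannot: there is one checking rule that every such process fails at some sequence. It can if the number of checks in the first $n$ days, divided by $\log n$, tends to infinity. For forecasts that give positive weight to uniform i.i.d. noise, this threshold is exact. Finally, against any mixed test, a forecaster who draws one stationary process at random before the first day can pass with probability one at each given sequence.

## 1. Introduction

Suppose that a forecaster announces each day a distribution over the next day's state. An inspector uses a checking rule to select, on the basis of past states, the days and the events on which predictions are compared with outcomes. Lehrer (2001) proved that this inspection is manipulable, even when the rule is drawn at random from a known distribution. There is a single forecast that passes whatever states occur.

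A forecast is a stochastic process, so Lehrer's manipulator may present himself as the author of a theory. Nothing, however, is known about the form of this theory. The most common requirement on a model of a time series is stationarity: the law of the process should not depend on the day on which observation began. We ask whether a manipulative forecast can meet this requirement. We consider stationary processes of full support, so that every prediction is a conditional probability.

Our first result is negative. One simple checking rule, which never looks at the predictions, rejects every stationary forecast on a residual set of sequences.

That rule may wait a very long time between checks. Our second result shows that rare checks are essential. If the number of checks in the first $n$ days grows faster than $\log n$, then the inspection is manipulable by a stationary forecast. Moreover, any stationary theory can be turned into such a forecast by altering it on an arbitrarily small fraction of the days. Our third result shows that $\log n$ is the exact threshold for a forecaster who assigns positive probability to the states being uniform i.i.d. noise.

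The last result restores manipulability with no condition on frequency. Against any mixed rule, the forecaster can draw one stationary forecast at the outset so as to pass, at each given sequence, with probability one. Thus randomization, which Lehrer's forecaster does not need, becomes both necessary and sufficient once theories must be stationary.

Calibration tests go back to Dawid (1982). Oakes (1985) showed that every forecast fails at some sequence, and Belot (2013) that it fails on a residual set. In these results the checks depend on the forecast, whereas our rule is the same for all stationary forecasts. Foster and Vohra (1998) and Sandroni, Smorodinsky and Vohra (2003) pass forecast-dependent tests by randomizing, with no restriction on the forecast. Restricted classes of theories are studied by Olszewski and Sandroni (2009), Al-Najjar, Sandroni, Smorodinsky and Weinstein (2010), and Pomatto (2021), who look for tests suited to the class. Here the tests remain ordinary calibration tests, and the restricted forecaster must pass at all sequences. A precedent for our second result is the universal measure of Ryabko (1988), a stationary process whose predictions are asymptotically correct on average under every stationary source.

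The proofs borrow several tools. The stopping times of the first result are those of Morvai (2003), who used them to estimate the predictions of an unknown stationary process. The second result adapts the fixed-point idea of Levin (1976) and of Vovk, Takemura and Shafer (2005). The third reflects the logarithmic length of unusual runs (Erdős and Rényi (1970)). The fourth uses a random version of the markers of symbolic dynamics (Krieger (1982)).

## 2. Stationary Forecasts and Checking Rules

Let $\Omega$ be a finite set of $q\ge 2$ states, also called letters. For $\omega=(\omega_1,\omega_2,\dots)\in\Omega^\infty$, write $\omega^n=\omega_1\cdots\omega_n$. A *forecast* $\mu$ assigns a distribution $\mu(\cdot|x)$ over $\Omega$ to every finite word $x$. It induces a measure on $\Omega^\infty$, and $\mu(x)$ denotes the probability that the sequence begins with $x$. The uniform i.i.d. measure is denoted by $Q$, and $\|\cdot\|$ is the $\ell^1$ norm.

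**Definition** (Lehrer (2001)). A *checking rule* $D=(C,U)$ assigns to every word $x$ two events $C(x)\subseteq U(x)\subseteq\Omega$. A *mixed rule* is a Borel probability measure $\lambda$ on the set of checking rules, with the product topology.

The rule is *active* on day $t$ if $\omega_t\in U(\omega^{t-1})$. With $C$ and $U$ evaluated at $\omega^{t-1}$, the *score* of day $t$ is
$$g^t=\mathbf 1_{\{\omega_t\in U\}}\Big(\mu(U|\omega^{t-1})\mathbf 1_{\{\omega_t\in C\}}-\mu(C|\omega^{t-1})\Big).$$
Let $T^n$ be the number of active days up to day $n$. Put $S^n=\sum_{t\le n}g^t$ and $f^n=S^n/T^n$, with $0/0=0$.

**Remark 1.** The score lies in $[-1,1]$, vanishes on inactive days, and has mean zero under $\mu(\cdot|\omega^{t-1})$. Changing the prediction by $\varepsilon$ in norm changes the score by at most $\varepsilon$. The set of active days does not depend on $\mu$.

**Definition.** The forecast $\mu$ *passes $D$ at $\omega$* if $T^n\to\infty$ implies $f^n\to0$. It *manipulates* $\lambda$ if, for every $\omega$, it passes $\lambda$-almost every $D$ at $\omega$.

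Theorem 1 of Lehrer (2001) states that every mixed rule is manipulated by some forecast.

**Definition.** A *stationary forecast* is a shift-invariant probability measure $\mu$ with $\mu(x)>0$ for every word $x$. Its predictions are $\mu(b|x)=\mu(xb)/\mu(x)$. It *allows for noise* if $\mu\ge cQ$ for some $c>0$.

**Remark 2.** Without positivity, stationarity would be an empty requirement. The forecaster could announce that one state occurs forever, and make arbitrary predictions once this is refuted.

Two shift-invariant measures are *$\varepsilon$-close* if they are the marginals of a jointly stationary process whose coordinates differ on a given day with probability at most $\varepsilon$. This is closeness in Ornstein's $\bar d$-distance. For this notion, and for the standard ergodic theory used below, see Shields (1996).

## 3. The Main Results

**Theorem 1.** *There is a checking rule such that, for every stationary forecast, $T^n\to\infty$ and $\limsup f^n\ge 1/3$ on a residual set of sequences.*

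The next theorem shows that frequent inspections have no such power.

**Theorem 2.** *Let $\lambda$ be a mixed rule, $\pi$ a shift-invariant probability measure, $0<\varepsilon\le1$ and $0\le\beta<1$. There is a stationary forecast $\mu=\beta\pi+(1-\beta)\pi'$ such that*

*(a) $\pi'$ is shift-invariant and $\varepsilon$-close to $\pi$, and it is ergodic (resp. mixing) if $\pi$ is;*

*(b) for every $\omega$ and $\lambda$-almost every $D$, $\ |S^n|\le 11\sqrt{T^n\log n}$ for all large $n$.*

By (b), $f^n\to0$ whenever $T^n/\log n\to\infty$. Taking $\beta=0$ and $\pi=Q$ gives a mixing forecast. Taking $\beta$ close to 1 lets the forecaster keep almost all his belief on a favorite theory.

Let $A$ be an infinite set of days, and let $\phi(n)=|A\cap[1,n]|$. A rule *covers* $A$ if it is active on every day of $A$ at every sequence.

**Theorem 3.** *If $\liminf\phi(n)/\log n<\infty$, then there is a checking rule that covers $A$ and is failed, on a residual set of sequences, by each stationary forecast that allows for noise.*

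**Corollary 1.** *The following are equivalent:*

*(a) $\phi(n)/\log n\to\infty$;*

*(b) every mixed rule concentrated on rules that cover $A$ is manipulated by a stationary forecast that allows for noise.*

**Proof of Corollary 1.** If (a) holds, apply Theorem 2 with $\pi=Q$ and $\beta=1/2$. Otherwise, apply Theorem 3. ∎

**Theorem 4.** *For every mixed rule $\lambda$ there is a distribution $\zeta$ over stationary forecasts such that, for every $\omega$, $\zeta$-almost every $\mu$ passes $\lambda$-almost every $D$ at $\omega$.*

Lehrer describes his theorem as a game in which the forecaster, knowing $\lambda$, has a pure strategy that wins at every $\omega$. When the forecaster is confined to stationary forecasts, Theorem 1 says that he may have no such pure strategy. Theorem 4 says that he always has a mixed one.

## 4. The Principle of Recurrence

A stationary theory cannot be confident both that a word is followed by rain and that the next occurrence of this word is followed by no rain. The following lemma quantifies this. A *return* of a nonempty word $x$ is a longer word that begins and ends with $x$ and contains no other occurrence of $x$.

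**Lemma 1.** *Let $\mu$ be a stationary forecast, $x$ a nonempty word, and $C$ a nonempty event. There is a return $z$ of $x$ such that $z_{|x|+1}\in C$ and*
$$2\mu(C|x)+\mu(\Omega\setminus C|z)\le2.$$

**Proof.** Let $P$ be $\mu$ conditioned on the sequence beginning with $x$, and let $p=\mu(C|x)>0$. By Poincaré's recurrence theorem, $P$-almost every sequence begins with a return $Z$ of $x$. Let $Y$ and $Y'$ be the letters that follow the first and the second occurrences of $x$. The first-return map preserves $P$, so $Y$ and $Y'$ have the same law. Hence
$$P(Y\in C,\,Y'\notin C)=P(Y\notin C,\,Y'\in C)\le1-p.$$
The word $Z$ determines $Y$, and given $Z=z$ the law of $Y'$ is $\mu(\cdot|z)$. Therefore, for some return $z$ with $z_{|x|+1}\in C$, the number $p'=\mu(\Omega\setminus C|z)$ satisfies $pp'\le1-p$. Since $pp'\ge p+p'-1$, the lemma follows. ∎

**Proof of Theorem 1.** Fix $a\in\Omega$. Let $C_k=\{a\}$ for odd $k$ and $C_k=\Omega\setminus\{a\}$ for even $k$. Put $\tau_1=1$, and let $\tau_{k+1}$ be the first $n>\tau_k$, if there is one, such that $\omega^n$ ends with $\omega^{\tau_k}$. After the history $\omega^{\tau_k}$, the rule sets $U=\Omega$ and $C=C_k$. After all other histories, it sets $U=C=\emptyset$.

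Let $\mu$ be a stationary forecast. Any history can be extended to one that ends at some $\tau_k$. From there, extend it repeatedly by Lemma 1. Along the resulting sequence all the $\tau_k$ are finite. Writing $p_k=\mu(C_k|\omega^{\tau_k})$, we have, for all large $k$,
$$g^{\tau_k+1}=1-p_k\qquad\text{and}\qquad 2p_k+p_{k+1}\le2.$$
Summing gives $3\sum_{k\le K}p_k\le2K+O(1)$, and so $\liminf f^n\ge1/3$.

Consequently, for each $j$, the open set of sequences at which some $n$ satisfies $T^n\ge j$ and $f^n>1/3-1/j$ is dense. The intersection of these sets is the required residual set. ∎

## 5. The Proof of the Existence of a Stationary Manipulative Forecast

A bet against $\mu$ defines a rival measure. We build a stationary process that occasionally runs a rival measure for a random length of time. We then choose $\mu$ so that it contains its own rivals in this way.

**Proof of Theorem 2.** Put $\gamma=\varepsilon/2$. Given a probability measure $\rho$ on $\Omega^\infty$, consider the following random block. With probability $1-\gamma$ it is a single blank. For each $\ell\ge1$, with probability $4\gamma/(\ell(\ell+1)(\ell+2))$ it consists of the first $\ell$ letters of a sample from $\rho$. The mean length of the block is $1+\gamma$.

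Take the stationary version of a concatenation of independent blocks. Fill each blank with the letter that an independent $\pi$-process shows on that day. Denote the resulting shift-invariant measure by $R(\rho)$.

A day is non-blank with probability $2\gamma/(1+\gamma)\le\varepsilon$, so $R(\rho)$ is $\varepsilon$-close to $\pi$. The current block, together with the position in it, forms an irreducible, aperiodic, positive recurrent Markov chain, which is mixing. The measure $R(\rho)$ is a factor of the product of this chain and $\pi$. It is therefore ergodic (resp. mixing) if $\pi$ is.

Given the block boundaries and types and the $\pi$-process, the probability of a word is a product of finitely many cylinder probabilities of $\rho$. By bounded convergence, $R$ is weakly continuous. A non-blank block of length at least $n$ starts on day 1 with probability $\frac{\gamma}{1+\gamma}\cdot\frac{2}{n(n+1)}$. Thus
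$$R(\rho)(\omega^n)\ge\frac{\gamma}{2n^2}\,\rho(\omega^n).\tag{1}$$

Let $\Theta=\{\pm2^{-k}:k\ge1\}$. For a forecast $\mu$ and a rule $D$, define
$$M_D(\omega^n)=\sum_{\theta\in\Theta}\frac{|\theta|}{2}\prod_{t\le n}(1+\theta g^t).$$
By Remark 1, this is a positive $\mu$-martingale with mean 1. Hence
$$\Phi(\mu)(x)=\tfrac12Q(x)+\tfrac12\,\mu(x)\int M_D(x)\,d\lambda(D)$$
defines a probability measure.

Put $\kappa=(1-\beta)\gamma/4$. Let $\mathcal K$ be the set of shift-invariant probability measures satisfying $\mu(x)\ge\kappa Q(x)/|x|^2$ for all nonempty $x$. This set contains $Q$ and is convex and weakly compact. Predictions are continuous on $\mathcal K$, and hence so is $\Phi$. By (1), the continuous map
$$\mu\mapsto\beta\pi+(1-\beta)R(\Phi(\mu))$$
sends $\mathcal K$ into itself. The Schauder–Tychonoff theorem provides a fixed point $\mu$. It satisfies (a) with $\pi'=R(\Phi(\mu))$.

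At the fixed point, (1) yields
$$\int M_D(\omega^n)\,d\lambda(D)\le n^2/\kappa\qquad\text{for all }\omega\text{ and }n\ge1.$$
Fix $\omega$. Then $\sum_n n^{-4}M_D(\omega^n)$ is $\lambda$-integrable. So, for $\lambda$-almost every $D$, $M_D(\omega^n)\le n^4$ for all large $n$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, for these $n$ we obtain
$$\theta S^n-\theta^2T^n\le4\log n+\log(2/|\theta|)\qquad\text{for all }\theta\in\Theta.\tag{2}$$

If $T^n<4\log n$, then $|S^n|\le T^n\le2\sqrt{T^n\log n}$. Otherwise, choose $\theta$ with $\theta S^n\ge0$ and
$$\tfrac12\sqrt{\log n/T^n}<|\theta|\le\sqrt{\log n/T^n}.$$
For large $n$ we have $2/|\theta|\le n$, and (2) gives $|S^n|\le|\theta|T^n+5\log n/|\theta|\le11\sqrt{T^n\log n}$. ∎

## 6. The Logarithmic Threshold

The rule of Theorem 3 waits for a long run. It then checks whether the following states reproduce a word seen near the beginning of the history. Shifting the sequence changes that word. Stationarity prevents the predictions from following the change.

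**Proof of Theorem 3.** Since $\phi$ is monotone, there is a $K$ such that $\phi(q^{5k})\le Kk$ for infinitely many $k$. Choose infinitely many such $k$, each at least 20 times the sum of its predecessors, and call them *stages*.

Fix $a\in\Omega$. For a stage $k$, let $t$ be the first day on which a run of $4k$ consecutive $a$'s is completed. If $q^{3k}\le t\le q^{5k}-k$, then on day $t+i$, for $1\le i\le k$, the rule sets $U=\Omega$ and $C=\{\omega_{k+i}\}$. Different stages use disjoint ranges of days. On the remaining days of $A$, the rule sets $U=\Omega$ and $C=\emptyset$, so the score is zero. On all other days, $U=C=\emptyset$.

Let $\mu$ be a stationary forecast that allows for noise. Let $G$ be the set of sequences in which every word $x$ has limiting frequency $Q(x)$, and put $c=\mu(G)>0$. The restriction of $\mu$ to $G$ is shift-invariant. Integrating the frequencies shows that it equals $cQ$. Thus $\mu=cQ+\mu'$, where $\mu'$ is shift-invariant and singular with respect to $Q$. With $Z(x)=\mu'(x)/Q(x)$, we have
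$$Z(x)=\frac1q\sum_{b\in\Omega}Z(bx),\qquad \mu(b|x)=\frac{c+Z(xb)}{q\,(c+Z(x))}\le\frac{1+Z(xb)/c}{2}.\tag{3}$$

Let $X=(X_1,X_2,\dots)$ have law $Q$. By singularity, $Z(X_1\cdots X_n)\to0$ almost surely. Fix a history $h$ and a large stage $k\ge|h|$, and put $L=q^{3k}$. Let $\tau$ be the first day on which $X$ completes a run of $4k$ $a$'s lying entirely after day $L$. Call $i\in\{1,\dots,k\}$ *bad* if
$$Z(X_{j+1}\cdots X_{\tau+i})>c/10\quad\text{for some }0\le j\le L.$$
Given $X_{L+1},X_{L+2},\dots$, the left side is, by (3), a nonnegative martingale as $j$ decreases from $L$ to 0. By the maximal inequality, $i$ is bad with probability at most
$$E\min\Big\{1,\ \frac{10}{c}\sup_{n\ge4k}Z(X_1\cdots X_n)\Big\},$$
which tends to zero as $k\to\infty$.

Each of the following events therefore has probability tending to one:

(i) at most $k/10$ indices are bad;

(ii) $X$ completes no run of $4k$ $a$'s by day $2L$, and $\tau\le q^{5k}-k$;

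(iii) every word of length $2k$ occurs in $X_1\cdots X_L$.

Indeed, (i) follows from Markov's inequality. Using disjoint blocks, (ii) fails with probability at most $2q^{-k}+(1-q^{-4k})^{\lfloor(q^{5k}-k-L)/4k\rfloor}$, and (iii) fails with probability at most $q^{2k}(1-q^{-2k})^{\lfloor L/2k\rfloor}$.

Take a realization satisfying (i)–(iii). Choose $j\le L$ such that $X_{j+1}\cdots X_{j+2k}$ begins with $h$ and ends with $X_{\tau+1}\cdots X_{\tau+k}$. Let $\omega=(X_{j+1},X_{j+2},\dots)$. At $\omega$, stage $k$ checks the $k$ days following day $\tau-j$, and every checked event occurs. These $k$ scores are nonnegative. By (3), they are at least $0.45$ when $i$ is not bad. Earlier stages use at most $k/20$ days. On day $n=\tau-j+k$ we thus have
$$S^n\ge0.405k-0.05k\ge k/3,\qquad T^n\le(K+2)k.$$

Since $h$ is arbitrary and $k$ may be taken arbitrarily large, $f^n\ge1/(3K+6)$ infinitely often on a residual set. The rule covers $A$, so $T^n\to\infty$ everywhere. ∎

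**Remark 3.** The checks of the empty event can be avoided. Replace $\emptyset$ on those days by $\{a\}$ in one rule and by $\Omega\setminus\{a\}$ in another. The two values of $f^n$ average to the value above, so one of the two rules is failed.

## 7. The Principle of Imitation

Theorem 4 rests on a result that does not involve checking rules. A random stationary process can reproduce the predictions of a forecast that need not be stationary at all.

**Definition.** A forecast $\nu$ is *regular* if all its predictions have full support and $\nu(v_{n+1}|v^n)\to1$ for every eventually periodic sequence $v$.

**Proposition 1.** *For every regular forecast $\nu$ there is a random stationary forecast $\mu$ with the following property. For every $\omega$ and every infinite set $A$ of nonnegative integers, almost surely there is a $J\ge0$ such that*
$$\big\|\mu(\cdot|\omega^n)-\nu(\cdot|\omega_{J+1}\cdots\omega_n)\big\|\to0$$
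*as $n\to\infty$ in $A$, outside a subset of relative density zero in $A$.*

The proof is given in Section 9. We first deduce Theorem 4.

**Lemma 2.** *Every mixed rule $\lambda$ is manipulated by a regular forecast.*

**Proof.** Enumerate the eventually periodic sequences, without repetition, as $v(1),v(2),\dots$. Let $B_i(n)$ be the set of rules that, along $v(i)$, are active fewer than $i^2$ times up to day $n$ and are active on some later day. These sets decrease to $\emptyset$ as $n\to\infty$. Choose $n_i$ such that $\lambda(B_i(n_i))\le2^{-i}$ and the first $n_i$ letters distinguish $v(i)$ from all earlier sequences. Call the prefixes of $v(i)$ of length at least $n_i$ *reserved by $i$*. No word is reserved twice.

Let $\hat D$ be $D$ with $U=C=\emptyset$ after reserved words. By Lehrer's theorem, some forecast $\hat\nu$ manipulates the distribution of $\hat D$. Let $\nu$ agree with $\hat\nu$ after unreserved words. After a word reserved by $i$, let $\nu$ predict the next letter of $v(i)$ with certainty.

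Fix $\omega$. For $\lambda$-almost every $D$, the scores after unreserved words sum to $o(T^n)$ if $T^n\to\infty$. Also, by the Borel–Cantelli lemma, almost every $D$ lies in only finitely many of the sets $B_i(n_i)$.

After a word reserved by $i$, the score is nonzero only if $\omega$ leaves $v(i)$ on that day and $D$ is active on that day along $v(i)$. This happens at most once for each $i$. If it happens by day $n$ and $D\notin B_i(n_i)$, then $T^n\ge i^2$. These scores therefore contribute at most $\sqrt{T^n}+O(1)$ in absolute value, and $\nu$ manipulates $\lambda$.

Finally, mix the prediction of day $n$ with the uniform distribution, giving the latter weight $1/n$. The resulting forecast is regular and, by Remark 1, still manipulates $\lambda$. ∎

**Proof of Theorem 4.** For a word $u$, define the rule $D_u$ by $D_u(x)=D(ux)$. Let $\lambda'$ be a mixture, with positive weights, of the distributions of $D_u$ over all words $u$. Let $\nu$ be a regular forecast that manipulates $\lambda'$. Let $\zeta$ be the law of the random forecast provided by Proposition 1.

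Fix $\omega$. For $\lambda$-almost every $D$ and all $J$, the forecast $\nu$ passes $D_{\omega^J}$ at $(\omega_{J+1},\omega_{J+2},\dots)$. Fix such a $D$ with $T^n\to\infty$. Apply Proposition 1 to the set of $n$ such that $D$ is active on day $n+1$. By Remark 1, $\zeta$-almost every $\mu$ passes $D$ at $\omega$. Fubini's theorem completes the proof. ∎

## 8. An Illustration of the Random Forecast

Draw a word $z$ of length $N$ from $\nu$ and append a separating word. Repeat the result forever, starting at a uniformly chosen phase. This process is stationary. If it were known that $z$ starts on day 1, its first $N$ predictions would be those of $\nu$. The difficulty is that the phase is unknown.

We choose the separator at random, so that a given sequence is unlikely to contain much of it. Shortly before day $N$, only a few phases are then compatible with the history. To select one of them, we locate a landmark in the history and give overwhelming weight to the words $z$ in which the landmark comes earliest. Once the landmark has passed, this weighting does not affect the predictions.

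Such a process imitates $\nu$ for a short time before day $N$ and is refuted soon afterwards. A second process, with a slightly larger $N$ and a much smaller prior weight, then takes over. The handovers occur on random days, so a given rule rarely meets them. Histories that are periodic from an early day on have no landmark, and separate processes take care of them.

## 9. The Proof of the Principle of Imitation

In this section, intervals consist of integers.

**Lemma 3.** *Let $E_1,E_2,\dots$ be independent random finite sets of integers. Suppose that $\gamma_n=\sum_iE\big(|E_i|\,\mathbf 1_{\{n\in E_i\}}\big)$ is finite and tends to zero as $n\to\infty$. Then $\bigcup_iE_i$ almost surely has relative density zero in any given infinite set $\{n_1<n_2<\cdots\}$.*

**Proof.** Let $W_K=\sum_i|E_i\cap\{n_1,\dots,n_K\}|$. Both its mean and its variance are at most $\sum_{j\le K}\gamma_{n_j}=o(K)$. Chebyshev's inequality and the Borel–Cantelli lemma give $W_K/K\to0$ along the squares. Monotonicity of $W_K$ extends this to all $K$. ∎

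A word is *$m$-periodic* if it has a period of at most $m$. It is *$m$-periodic after $j$* if deleting its first $j$ letters leaves an $m$-periodic word. By Fine and Wilf (1965), a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. We use three consequences.

- Two $m$-periodic words that overlap in at least $2m$ letters form an $m$-periodic word.
- An $m$-periodic word has the same least period as each of its subwords of length at least $2m$.
- For an $m$-periodic word of length at least $2m$, exactly one additional letter keeps it $m$-periodic. We call this letter the *periodic continuation*.

For a word $w$, let $[w]$ be the law of $www\cdots$ started at a uniformly chosen one of its $|w|$ phases. An *occurrence* of $x$ in the *cycle* $w$ is a phase at which this sequence begins with $x$.

**Proof of Proposition 1.**

*Step 1: The construction.* For $k\ge2$, put $m=m_k=k^4$. Choose $t_2<t_3<\cdots$ such that $t_k\ge10m$, $k$ divides $t_{k+1}-t_k$, and the following holds:

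(4) After any word of length at least $t_k-k$ that is $m$-periodic after $7m$, the forecast $\nu$ gives the periodic continuation probability at least $1-1/k$.

This is possible by regularity, since (4) involves finitely many eventually periodic sequences.

Split each interval $[t_k,t_{k+1})$ into blocks of length $k$. Number all the blocks consecutively as $I_1,I_2,\dots$. When an index $r$ is under discussion, $k=|I_r|$ and $m=k^4$. All the random choices below are independent.

*The periodic components.* A word is primitive if it is not a power of a shorter word. From each class of cyclic rotations of a primitive word, select one member uniformly and call it *chosen*. Draw $L_k$ uniformly from $(2^kt_{k+1},2^{k+1}t_{k+1}]$.

Consider the finitely many infinite sequences $v$ that are $m$-periodic after $4m$. If $v$ has least eventual period $p$, let $\ell\in[L_k,L_k+p)$ be such that the last $p$ letters of the prefix $v^\ell$ form a chosen word. Fix a letter $b\ne v_{\ell+1}$, called the *break*. Let $\sigma_k$ be the average of $[v^\ell b]$ over these $v$.

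*The levels.* Draw one sequence $\eta$ from $Q$, common to all levels. For each $r$, draw:

- $N=N_r$ uniformly from $I_r$, and $s$ uniformly from $(4m,5m]$;
- a sequence $\xi$ from $Q$;
- a set $\mathcal M$ that contains each non-$m$-periodic word of length $3m$ independently with probability $k^{-3}$.

The *window* at position $t$ of a word consists of the $3m$ letters ending at $t$. A position $t>3m$ is an *exit* if the window at $t-1$ is $m$-periodic and the window at $t$ is not. It is a *mark* if it is an exit or its window belongs to $\mathcal M$.

For $z\in\Omega^N$, let $\alpha(z)$ be the first mark in $[s,N]$, or $N+1$ if there is none. Put $\delta=\min_{z\in\Omega^N}\nu(z)/(3k^2)$, and define the probability measure
$$\mu_r\ \propto\ \sum_{z\in\Omega^N}\nu(z)\,\delta^{\alpha(z)}\,\big[\,z\,\xi_1\cdots\xi_r\,\eta_r\cdots\eta_1\,\big].\tag{5}$$
For $r\ge2$ we have
$$N_r-2k<N_{r-1}<N_r=O(r^2),\qquad N_{r-1}\ge2r,\qquad N_{r-1}\ge t_k-k\ge9m.\tag{6}$$

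*The mixture.* List the components as $P_1,P_2,\dots$ in the following order: $\sigma_2$, the levels with $k=2$, $\sigma_3$, the levels with $k=3$, and so on. Each $P_i$ has finite support. Let $b_i$ be the mass of its smallest atom. Put $\mu=\sum_ic_iP_i$, where the $c_i$ sum to one and $c_{i+1}=c_ib_i/(2i)$.

Every word occurs at a high enough level, so $\mu$ is a stationary forecast. Say that $P_i$ *leads* at $x$ if it is the first component with $P_i(x)>0$. Since $\sum_{j>i}c_j\le c_ib_i/i$, we then have
$$\|\mu(\cdot|x)-P_i(\cdot|x)\|\le2/i.\tag{7}$$

For the rest of the proof, fix $\omega$ and $A$.

*Step 2: The periodic components along $\omega$.* We claim that, almost surely, for all large $k$:

(8) In any occurrence of a prefix of $\omega$ in a cycle of $\sigma_k$, a break can fall only on one of the first $3m$ positions.

Call $j$ an *end* if the least period $p$ of $\omega^j$ satisfies $3p\le j$ and is not a period of $\omega^{j+1}$. If $j<j'$ are ends with least periods $p$ and $p'$, then $p'>2p$. Otherwise, the Fine–Wilf theorem applied to $\omega^j$ would give $p\mid p'$, and hence $\omega_{j+1}=\omega_{j+1-p'}=\omega_{j+1-p}$. At an end, the last $p$ letters form a chosen word with probability $1/p$. These probabilities are summable, so almost surely this happens at only finitely many ends.

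Suppose that (8) fails for the cycle $v^\ell b$. Take the least $j\ge3m$ such that a break falls on position $j+1$ of the occurrence. Then $j\le\ell+3m$.

If $j\le\ell-4m$, then $\omega^j$ lies in the periodic part of $v^\ell$. Thus $j$ is an end at which the last $p$ letters form a chosen word. Since $j\ge3m$, this is impossible for large $k$.

Otherwise, $|j-L_k|<4m$. Moreover, $j$ is the largest integer such that $\omega^j$ is $m$-periodic after $7m$. That integer does not depend on $L_k$, so this case has probability at most $8m2^{-k}$. The Borel–Cantelli lemma proves (8).

For large $k$ we deduce three facts.

(P1) If $n\ge L_k+4m$, then $\sigma_k(\omega^n)=0$. Indeed, each cycle has length at most $L_k+m$, so some break would fall beyond position $3m$.

(P2) If $9m\le n\le L_k-(k+4)m$ and $\sigma_k(\omega^n)>0$, then $\omega^n$ is $m$-periodic after $7m$, and $\sigma_k$ gives its periodic continuation probability at least $1-1/k$. The periodicity follows from (8). An occurrence that is not followed by the periodic continuation is followed by the break, and each cycle has at most one such occurrence. Shifting it back by $p,2p,\dots,kp$ gives $k$ occurrences followed by the periodic continuation.

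(P3) If $n\le L_k$ and $\omega^n$ is $m$-periodic after $4m$, then $\sigma_k(\omega^n)>0$. This is immediate from the construction.

*Step 3: The levels along $\omega$.* Let $J$ be the largest $j\ge0$ such that $\omega^j=\eta_j\cdots\eta_1$. By the Borel–Cantelli lemma, almost surely $J$ is finite and, for large $r$, the word $\eta_r\cdots\eta_1$ does not appear in $\omega^{2r}$. Condition on such an $\eta$, and put $y=(\omega_{J+1},\omega_{J+2},\dots)$.

At level $r$, for $0\le d<J+N$, let $M(d)$ be the length of the longest common prefix of $\xi$ and $(\omega_{J+N-d+1},\omega_{J+N-d+2},\dots)$. Put $H_r=\max_d(M(d)-d)\ge0$. Then
$$\Pr(H_r\ge h\mid N_r)\le\sum_{d\ge0}2^{-h-d}=2^{1-h}.\tag{9}$$
Since $N_r=O(r^2)$, almost surely $M(d)<r$ for all $d$ when $r$ is large.

Take a large $r$ and $n\ge2r$, and consider an occurrence of $\omega^{J+n}$ in a cycle of (5). Describe its phase by the $j\in(-N,2r]$ such that a copy of $z$ starts on day $j+1$. If $j>r$, then $\eta_r\cdots\eta_1$ appears in $\omega^{2r}$, which is excluded. The range $J<j\le r$ is excluded by the definition of $J$. So $j=J-d$, with $0\le d<J+N$. We call $d$ the *offset* of the occurrence.

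This copy of $z$ ends on day $J+N-d$ and is followed by $\xi_1\cdots\xi_r$. Since $M(d)<r$, we must have
$$n-N+d\le M(d).\tag{10}$$
In particular,
$$\mu_r(\omega^{J+n})=0\quad\text{for }n>N_r+H_r.\tag{11}$$

Call level $r$ *good* if

(G1) $y$ has no mark in $[s-3k,s)$;

(G2) some position of $y$ in $[s,s+m)$ is a mark or has an $m$-periodic window;

(G3) $M(d)\le d-2k$ whenever $3k<d<J+N$.

Exits are more than $m$ apart. Otherwise, the periodic windows just before two exits would overlap in at least $2m$ letters, and their union would contain the window at the first exit. Hence $y$ has at most two exits in $(3m,5m)$, and (G1) fails with probability at most $6k/m+3k\cdot k^{-3}$.

If none of the $m$ windows in (G2) is $m$-periodic, then they are all distinct. Thus (G2) fails with probability at most $(1-k^{-3})^m\le e^{-k}$. Finally, (G3) fails with probability at most $2^{-k}$. Altogether,
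$$\Pr(\text{level }r\text{ is not good})=O(k^{-2}).\tag{12}$$

*Step 4: The exceptional days.* Define
$$E_r=[N_r,N_r+H_r],\qquad E''_k=\{n:|J+n-L_k|\le(k+4)m_k\}.$$
For $r\ge2$, let $E'_r=I_{r-1}\cup I_r$ if level $r$ is not good, and $E'_r=\emptyset$ otherwise. Given $\eta$, each of these three families consists of independent sets. We check the hypothesis of Lemma 3 for each family.

For the sets $E_r$, let $k(t)$ be the length of the block containing $t$. By (9),
$$\gamma_n\le\sum_{t=t_2}^{n}\frac1{k(t)}\sum_{h\ge n-t}(h+1)2^{1-h},$$
which tends to zero because $k(t)\to\infty$.

For the sets $E'_r$, at most two indices contribute to $\gamma_n$. By (12), each contributes at most $2k\cdot O(k^{-2})$.

The set $E''_k$ contributes at most $(2(k+4)m_k+1)^22^{-k}$, which is summable in $k$. For each fixed $k$, it contributes nothing when $n$ is large.

Call $n$ *exceptional* if it belongs to one of these sets. By Lemma 3, the exceptional $n$ almost surely have relative density zero in $\{n\ge0:J+n\in A\}$.

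*Step 5: The remaining days.* It remains to show that
$$\|\mu(\cdot|\omega^{J+n})-\nu(\cdot|y^n)\|\to0\tag{13}$$
along the non-exceptional $n$.

If $\omega$ is an atom of $\mu$, then it is periodic, and both forecasts give the true next letter a probability tending to one. So assume that $\omega$ is not an atom. Each component then eventually assigns probability zero to the prefixes of $\omega$, and the index of the leading component tends to infinity. By (7), it suffices to compare the leading component with $\nu$.

Let $n$ be large and non-exceptional. Put $x=\omega^{J+n}$, and let $r$ satisfy $N_{r-1}\le n<N_r$. Level $r$ is good, because $n\notin E'_r$. Every earlier level gives $x$ probability zero: the high ones by (11), and the finitely many others because $n$ is large. On the other hand, $\mu_r(x)>0$, since $x$ occurs with offset 0. Thus the leading component is either some $\sigma_{k'}$ with $k'\le k$, or $\mu_r$.

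Suppose that $\sigma_{k'}$ leads. By (6), $n\ge t_{k'}-k'\ge9m_{k'}$. By (P1), and since $n\notin E''_{k'}$, (P2) applies to $x$. Hence $x$ and $y^n$ are both $m_{k'}$-periodic after $7m_{k'}$, with the same periodic continuation. By (P2) and (4), both $\sigma_{k'}(\cdot|x)$ and $\nu(\cdot|y^n)$ give this letter probability at least $1-1/k'$.

Suppose that $\mu_r$ leads, so that $\sigma_k(x)=0$. We first show that $y$ has a mark in $[s,n]$. If it has none, then by (G2) some position in $[s,s+m)$ has an $m$-periodic window. As there is no exit, so do all later positions up to $n$. Then $y^n$ is $m$-periodic after $3m$. For large $n$ we have $J\le m$ and $J+n\le L_k$, so (P3) gives $\sigma_k(x)>0$, a contradiction.

Let $\alpha\le n$ be the first mark of $y$ from position $s$ on. By (6), (10) and (G3), every occurrence of $x$ in a cycle of $\mu_r$ has offset $d\le3k$.

The occurrences with $d=0$ correspond to the words $z$ that begin with $y^n$. All of these have $\alpha(z)=\alpha$. Their total weight in (5) is $\delta^\alpha\nu(y^n)$. Since $n<N$, the next letter is distributed among them according to $\nu(\cdot|y^n)$.

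Now let $1\le d\le3k$ and $t\in[s,\alpha]$. We have $t-3m>m\ge d$, so the letters of $z$ in positions $t-3m,\dots,t$ are those of $y$ in positions $t-3m-d,\dots,t-d$. Hence $t$ is a mark of $z$ exactly when $t-d$ is a mark of $y$. By (G1), $y$ has no mark in $[s-3k,\alpha)$. It follows that $\alpha(z)\ge\alpha+1$.

The occurrences with $d\ge1$ therefore have total weight at most
$$3k\,\delta^{\alpha+1}\le\delta^\alpha\nu(y^n)/k.$$
Consequently, $\|\mu_r(\cdot|x)-\nu(\cdot|y^n)\|\le2/k$. In both cases the distance tends to zero, which proves (13). ∎

## 10. Concluding Remarks and Open Problems

**10.1 The Source of the Threshold.** Allowing for noise is not in itself an obstacle to manipulation. For a pure rule $D$, the map $\Phi$ of Section 5 has a fixed point among all probability measures $\mu\ge Q/2$. At this point $M_D\le2$, so $\theta S^n-\theta^2T^n\le\log(4/|\theta|)$ for every $\theta\in\Theta$. This forecast passes $D$ at every sequence, however rare the checks are. The threshold of Corollary 1 appears only when stationarity is also imposed.

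**10.2 Forecasts that Exclude Noise.** The rule of Theorem 1 is active only finitely often at some sequences, and Theorem 3 concerns only forecasts that allow for noise. We do not know whether every rule that is active infinitely often at every sequence is manipulated by some stationary forecast.

**10.3 Rules that Observe the Predictions.** Lehrer's theorem extends to rules that depend on past predictions. The proof of Theorem 4 does not, since the predictions may reveal the handover days. Whether a random stationary forecast can pass such rules remains open. It is also open whether $\zeta$ can be concentrated on ergodic forecasts.

## 11. References

Al-Najjar, N. I., A. Sandroni, R. Smorodinsky and J. Weinstein (2010), "Testing Theories with Learnable and Predictive Representations," *Journal of Economic Theory*, **145**, 2203-2217.

Belot, G. (2013), "Failure of Calibration is Typical," arXiv:1306.4943.

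Dawid, A. P. (1982), "The Well-Calibrated Bayesian," *Journal of the American Statistical Association*, **77**, 605-613.

Erdős, P., and A. Rényi (1970), "On a New Law of Large Numbers," *Journal d'Analyse Mathématique*, **23**, 103-111.

Fine, N. J., and H. S. Wilf (1965), "Uniqueness Theorems for Periodic Functions," *Proceedings of the American Mathematical Society*, **16**, 109-114.

Foster, D., and R. Vohra (1998), "Asymptotic Calibration," *Biometrika*, **85**, 379-390.

Krieger, W. (1982), "On the Subsystems of Topological Markov Chains," *Ergodic Theory and Dynamical Systems*, **2**, 195-202.

Lehrer, E. (2001), "Any Inspection is Manipulable," *Econometrica*, **69**, 1333-1347.

Levin, L. A. (1976), "Uniform Tests of Randomness," *Soviet Mathematics Doklady*, **17**, 337-340.

Morvai, G. (2003), "Guessing the Output of a Stationary Binary Time Series," in *Foundations of Statistical Inference*, Physica, Heidelberg, 207-215.

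Oakes, D. (1985), "Self-Calibrating Priors Do Not Exist," *Journal of the American Statistical Association*, **80**, 339.

Olszewski, W., and A. Sandroni (2009), "Strategic Manipulation of Empirical Tests," *Mathematics of Operations Research*, **34**, 57-70.

Pomatto, L. (2021), "Testable Forecasts," *Theoretical Economics*, **16**, 129-160.

Ryabko, B. Ya. (1988), "Prediction of Random Sequences and Universal Coding," *Problems of Information Transmission*, **24**, 87-96.

Sandroni, A., R. Smorodinsky and R. Vohra (2003), "Calibration with Many Checking Rules," *Mathematics of Operations Research*, **28**, 141-153.

Shields, P. C. (1996), *The Ergodic Theory of Discrete Sample Paths*, American Mathematical Society, Providence.

Vovk, V., A. Takemura and G. Shafer (2005), "Defensive Forecasting," in *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*, 365-372.
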